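# A short proof of the dimension-free bound for policy gradient primal-dual mirror descent

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of the theorem of Ding and Jovanović on primal-dual mirror descent for constrained Markov decision processes with exact gradients. The algorithm, stepsizes, and constants are unchanged, and the Bregman distance and state space are arbitrary. Two observations shorten the argument. Adding a constant that grows with the iteration makes the Lagrangian reward nondecreasing without changing the iterates, so the unconstrained analysis applies directly. Mixing the iterates with a strictly feasible policy then bounds the constraint violation, with no use of strong duality or of an optimal multiplier.**

## I. Introduction

In a constrained Markov decision process (constrained MDP), an agent maximizes one discounted return while keeping another above a threshold [1]. Ding and Jovanović [2, Theorem 6] proved that policy mirror descent, coupled with projected descent on a multiplier, has average optimality gap and constraint violation $O(1/\sqrt T)$ after $T$ iterations. Their constants do not depend on the numbers of states and actions. Their proof handles the moving multiplier by summation by parts. It also imports four facts about the constrained problem: convexity of the set of occupancy measures, strong duality, a bound on the optimal multiplier, and a lemma that converts a penalized gap into a violation bound.

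**Our contribution:** We prove the same theorem with two simplifications.

- We regard step $t$ as an unconstrained step for the reward $r+\lambda^tg+t\eta/(1-\gamma)$. The last term does not affect the policies, but it makes the rewards nondecreasing in $t$. The values then increase at every state and the analysis telescopes, with no summation by parts.
- We replace the four imported facts by a comparison of the optimal policy with one explicit feasible policy. The dual problem never appears.

Both bounds follow from the single inequality (8). Beyond the Bellman equation, the only fact about MDPs that we use is the performance difference identity, whose proof is included. The separate function approximation result of [2] is not treated.

**Related work:** The proof in [2] extends the softmax analysis of [3], [4], which rests on the same duality results. The closest simplification is due to Jain et al. [5], who bound both errors by a primal regret plus a dual regret. We keep this division. Their violation bound still uses strong duality. Their mirror ascent bound is for the entropy with a decaying stepsize, and it costs an extra factor of order $1/((1-\gamma)\xi)$ in the optimality gap. Recent last-iterate guarantees [6] concern regularized algorithms and also use duality.

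For a fixed reward, Lemma 3 below is the known analysis of policy mirror descent [7]–[9]. Its proof follows Lan [8, Lemmas 4 and 5] and uses the three-point identity of [10]. A related extension, to episodic rewards that change a limited number of times, appears in [11]. Lemma 1 is due to Kakade and Langford [12], and (12) is the regret bound of Zinkevich [13]. Recovering a policy from an occupancy measure is classical [1]. Mixing with a strictly feasible policy is a standard way to estimate the cost of tightening a constraint; see, e.g., [14]. What we add is the monotone shift and the use of such a mixture to remove duality from this theorem.

**Paper organization:** Section II sets up the problem, Section III states the method and the theorem, and Section IV concludes. The Appendix contains all proofs.

## II. Preliminaries

Let $S$ be a measurable state space, $A$ a finite action set, $P$ a transition kernel, and $\rho$ an initial distribution. Fix a discount factor $\gamma\in[0,1)$ and write
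$$H:=\frac1{1-\gamma}\ \ge\ 1.$$
A policy is a map $\pi$ from $S$ to the probability simplex $\Delta_A$. All functions are measurable. For bounded $f:S\times A\to\mathbb R$, define
$$
\begin{aligned}
V_f^\pi(s)&:=\mathbb E^\pi_s\Big[\sum_{k\ge0}\gamma^kf(s_k,a_k)\Big],\\
Q_f^\pi(s,a)&:=f(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\big[V_f^\pi(s')\big],\\
A_f^\pi(s,a)&:=Q_f^\pi(s,a)-V_f^\pi(s),
\end{aligned}
$$
where $\mathbb E_s^\pi$ refers to the trajectory of $\pi$ started at $s$. The Bellman equation says that
$$\langle A_f^\pi(s,\cdot),\pi(\cdot|s)\rangle=0.\tag{1}$$

We write $V_f^\pi(\rho):=\mathbb E_{s\sim\rho}[V_f^\pi(s)]$. The occupancy measure of $\pi$ is
$$\nu^\pi:=(1-\gamma)\sum_{k\ge0}\gamma^k\,{\Pr}^\pi_\rho\big((s_k,a_k)\in\cdot\,\big).$$
Its state marginal is denoted by $d^\pi_\rho$. Under $\nu^\pi$, the conditional law of $a$ given $s$ is $\pi(\cdot|s)$.

Given $r,g:S\times A\to[0,1]$ and $b\in(0,H]$, the problem is
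$$\underset{\pi}{\text{maximize}}\ \ V_r^\pi(\rho)\qquad\text{subject to}\ \ V_g^\pi(\rho)\ge b.\tag{2}$$
As in [2], $\pi^\star$ is an optimal policy. We abbreviate the superscripts $\pi^\star$ and $\pi^t$ to $\star$ and $t$.

*Assumption 1 (Strict Feasibility):* Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}(\rho)\ge b+\xi$, where $\xi>0$.

For policies $\pi^0,\dots,\pi^{T-1}$, the average optimality gap and the signed average constraint violation are
$$G:=\frac1T\sum_{t=0}^{T-1}\big(V_r^\star(\rho)-V_r^t(\rho)\big),\qquad C:=\frac1T\sum_{t=0}^{T-1}\big(b-V_g^t(\rho)\big).$$

### A. Useful Problem Properties

The following two facts do not involve the algorithm. They are proved in Appendices A and B.

*Lemma 1 (Performance Difference):* For any policies $\pi,\pi'$ and any bounded $f$,
$$V_f^\pi(s)-V_f^{\pi'}(s)=\mathbb E_s^\pi\Big[\sum_{k\ge0}\gamma^kA_f^{\pi'}(s_k,a_k)\Big],\tag{3a}$$
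$$V_f^\pi(\rho)-V_f^{\pi'}(\rho)=H\,\mathbb E_{\nu^\pi}\big[A_f^{\pi'}\big].\tag{3b}$$

Infeasible policies can earn more than $\pi^\star$, so $G$ can be negative. However, each unit of violation gains at most $H/\xi$ units of reward.

*Lemma 2 (Gain from Violation):* Under Assumption 1, any policies $\pi^0,\dots,\pi^{T-1}$ with $C>0$ satisfy $G\ge-HC/\xi$.

## III. Method and Theory

### A. Policy Gradient Primal-Dual Mirror Descent

Let $h:\Delta_A\to\mathbb R$ be strictly convex, with Bregman distance
$$D(u,p):=h(u)-h(p)-\langle\nabla h(p),u-p\rangle\ \ge\ 0.$$
Let $\mathcal P_\Lambda$ be the projection onto $\Lambda:=[0,2H/\xi]$.

**Algorithm 1** (from [2]). Start from the uniform policy $\pi^0$ and $\lambda^0=0$. For $t=0,\dots,T-1$ and all $s\in S$, set
$$\pi^{t+1}(\cdot|s)=\underset{u\in\Delta_A}{\arg\max}\ \ \alpha\big\langle Q_r^t(s,\cdot)+\lambda^tQ_g^t(s,\cdot),u\big\rangle-D\big(u,\pi^t(\cdot|s)\big),\tag{4}$$
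$$\lambda^{t+1}=\mathcal P_\Lambda\big(\lambda^t+\eta\,(b-V_g^t(\rho))\big).\tag{5}$$

As in [2], the recursion is understood to be well defined: the maximizers exist and $h$ is differentiable at the iterates. The squared Euclidean norm and the negative entropy both have this property. We put
$$D_0:=\mathbb E_{s\sim d_\rho^\star}\big[D(\pi^\star(\cdot|s),\pi^0(\cdot|s))\big].$$

*Remark 1:* The coordinates of $u$ sum to one. Hence the maximizer in (4) is unchanged if the same number is added to every coordinate of the vector paired with $u$.

### B. Convergence Analysis

The usual unconstrained argument does not need a fixed reward. It suffices that the reward never decreases; see Appendix C.

*Lemma 3 (Nondecreasing Rewards):* Let $\alpha>0$, and let $0\le f^0\le f^1\le\dots\le f^T\le M$ pointwise on $S\times A$. Suppose that each $\pi^{t+1}$ is given by (4) with $Q^t_{f^t}$ in place of $Q_r^t+\lambda^tQ_g^t$. Then
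$$\sum_{t=0}^{T-1}\big(V_{f^t}^\star(\rho)-V_{f^t}^t(\rho)\big)\ \le\ H^2M+\frac{HD_0}{\alpha}.\tag{6}$$

The Lagrangian reward $r+\lambda^tg$ can decrease, but by at most $\eta H$ per step. Adding $t\eta H$ therefore brings Algorithm 1 within the scope of Lemma 3. This leads to Theorem 6 of [2], which we now state and prove in Appendix D.

*Theorem 4 (Dimension-Free Bound):* Under Assumption 1, run Algorithm 1 for $T\ge1$ steps with $\alpha=D_0$ and $\eta=(1-\gamma)/(2\sqrt T)$. Then
$$\frac1T\sum_{t=0}^{T-1}\big(V_r^\star(\rho)-V_r^t(\rho)\big)\ \le\ \frac{4}{(1-\gamma)^2\sqrt T},\tag{7a}$$
$$\Big[b-\frac1T\sum_{t=0}^{T-1}V_g^t(\rho)\Big]_+\ \le\ \frac{4(\xi+1/\xi)}{(1-\gamma)^2\sqrt T},\tag{7b}$$
where $[x]_+=\max(x,0)$.

The proof establishes
$$G+\lambda C\ \le\ \frac{4H^2+H\lambda^2}{\sqrt T}\qquad\text{for every }\lambda\in\Lambda.\tag{8}$$
The left endpoint of $\Lambda$ gives (7a). The right endpoint, together with Lemma 2, gives (7b).

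## IV. Conclusion

The dimension-free bound of Ding and Jovanović follows from the unconstrained analysis of policy mirror descent, the regret bound for a scalar gradient step, and one feasible mixture. The policy analysis uses only that the multiplier starts at zero and moves slowly, so it also applies to other dual updates with small increments. Whether the same shift shortens the analysis with estimated value functions is left open.

## Appendix

### A. Proof of Lemma 1

The function $v:=V_f^{\pi'}$ is bounded, so along every trajectory
$$\sum_{k\ge0}\gamma^kf(s_k,a_k)-v(s_0)=\sum_{k\ge0}\gamma^k\big[f(s_k,a_k)+\gamma v(s_{k+1})-v(s_k)\big].$$
Given $(s_k,a_k)$, the bracket has mean $A_f^{\pi'}(s_k,a_k)$. Applying $\mathbb E_s^\pi$ gives (3a), and averaging over $s\sim\rho$ gives (3b). ∎

### B. Proof of Lemma 2

Give each $\pi^t$ the weight $\frac{\xi}{T(\xi+C)}$ and give $\bar\pi$ the weight $\frac{C}{\xi+C}$. List these policies and weights as $(\pi_i,w_i)$, so that $\sum_iw_i=1$. Let $\hat\pi(\cdot|s)$ be the conditional law of $a$ given $s$ under $\nu:=\sum_iw_i\nu^{\pi_i}$. It exists for any $S$ because $A$ is finite. By (3b) and (1),
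$$\sum_iw_iV_f^{\pi_i}(\rho)-V_f^{\hat\pi}(\rho)=H\,\mathbb E_\nu\big[A_f^{\hat\pi}\big]=0.$$
Taking $f=g$ shows that $\hat\pi$ is feasible:
$$(\xi+C)\big(V_g^{\hat\pi}(\rho)-b\big)=-\xi C+C\big(V_g^{\bar\pi}(\rho)-b\big)\ge0.$$
Taking $f=r$ and using the optimality of $\pi^\star$, we obtain
$$0\le(\xi+C)\big(V_r^\star(\rho)-V_r^{\hat\pi}(\rho)\big)=\xi G+C\big(V_r^\star(\rho)-V_r^{\bar\pi}(\rho)\big)\le\xi G+CH.\qquad∎$$

### C. Proof of Lemma 3

Write $V^t:=V^t_{f^t}$ and $A^t:=A^t_{f^t}$, and omit the state from the notation. By Remark 1, $\pi^{t+1}$ maximizes $\alpha\langle A^t,u\rangle-D(u,\pi^t)$. First-order optimality and the definition of $D$ give, for all $u\in\Delta_A$,
$$
\begin{aligned}
\alpha\langle A^t,u-\pi^{t+1}\rangle&\le\langle\nabla h(\pi^{t+1})-\nabla h(\pi^t),u-\pi^{t+1}\rangle\\
&=D(u,\pi^t)-D(u,\pi^{t+1})-D(\pi^{t+1},\pi^t).
\end{aligned}\tag{9}
$$

Taking $u=\pi^t$ and using (1), we find that $\langle A^t,\pi^{t+1}\rangle\ge0$ at every state. Thus, in (3a) for $(\pi,\pi',f)=(\pi^{t+1},\pi^t,f^t)$, every term has nonnegative mean. Keeping only the term $k=0$, and then using $f^t\le f^{t+1}$, gives
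$$\langle A^t,\pi^{t+1}\rangle\ \le\ V^{t+1}_{f^t}-V^t\ \le\ V^{t+1}-V^t.$$
Now (9) with $u=\pi^\star$ yields
$$\langle A^t,\pi^\star\rangle\ \le\ V^{t+1}-V^t+\frac{D(\pi^\star,\pi^t)-D(\pi^\star,\pi^{t+1})}{\alpha}.$$
Sum over $t$. Since $V^0\ge0$ and $V^T\le HM$, at every state
$$\sum_{t=0}^{T-1}\langle A^t,\pi^\star\rangle\ \le\ HM+\frac{D(\pi^\star,\pi^0)}\alpha.$$
Average over $s\sim d_\rho^\star$ and multiply by $H$. By (3b), the result is (6). ∎

### D. Proof of Theorem 4

Suppose first that $D_0>0$. Put $c_t:=b-V_g^t(\rho)$, so that $|c_t|\le H$, and recall that $\eta=1/(2H\sqrt T)$.

*Policy step.* Define
$$f^t:=r+\lambda^tg+t\eta H.\tag{10}$$
By (5), $|\lambda^{t+1}-\lambda^t|\le\eta H$. Hence $0\le f^{t+1}-f^t\le2\eta H=1/\sqrt T$, while $f^0=r$ takes values in $[0,1]$. Moreover, $Q^t_{f^t}=Q_r^t+\lambda^tQ_g^t+t\eta H^2$. By Remark 1, Lemma 3 applies to the iterates with $M=1+\sqrt T$. The added constant cancels in each difference in (6). Since $V_g^\star(\rho)\ge b$ and $\lambda^t\ge0$, we get
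$$TG+\sum_{t=0}^{T-1}\lambda^tc_t\ \le\ H^2(1+\sqrt T)+H\ \le\ 3H^2\sqrt T.\tag{11}$$

*Multiplier step.* Projection is nonexpansive, so for $\lambda\in\Lambda$,
$$(\lambda^{t+1}-\lambda)^2\le(\lambda^t-\lambda)^2-2\eta(\lambda-\lambda^t)c_t+\eta^2H^2.$$
Summing over $t$ and using $\lambda^0=0$ gives
$$\sum_{t=0}^{T-1}(\lambda-\lambda^t)c_t\ \le\ \frac{\lambda^2}{2\eta}+\frac{\eta H^2T}2\ =\ H\sqrt T\Big(\lambda^2+\frac14\Big).\tag{12}$$
Adding (11) and (12) and dividing by $T$ proves (8).

*The two bounds.* The choice $\lambda=0$ in (8) is (7a). If $C\le0$, then (7b) is trivial. If $C>0$, then Lemma 2 and (8) with $\lambda=2H/\xi$ give
$$\frac H\xi\,C\ \le\ G+\frac{2H}\xi\,C\ \le\ \frac{4H^2+4H^3/\xi^2}{\sqrt T}.$$
Thus $C\le4(H\xi+H^2/\xi)/\sqrt T$, which implies (7b) because $H\ge1$.

Finally, suppose that $\alpha=D_0=0$. Strict convexity of $h$ gives $\pi^t=\pi^0$ for all $t$, and $\pi^\star=\pi^0$ at $d_\rho^\star$-almost every state. By (3b) and (1), $G=0$ and $C\le0$, so both bounds hold. ∎
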